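# A sharp consistency threshold over all kernels for the support vector machine in high-dimension, low-sample-size settings

Claude

*Autonomous unpublished manuscript*

**Abstract** The support vector machine (SVM) is biased for imbalanced data in high-dimension, low-sample-size settings. We ask how much of the bias can be removed by the choice of the kernel alone. We find the exact separation of two Gaussian populations below which no kernel makes the SVM uniformly consistent. The lower bound holds for every positive semidefinite kernel and every regularization parameter, with no condition of smoothness, invariance, integrability or concentration. Above the threshold, a single Gaussian kernel gives consistency. For equal covariance matrices, the threshold is that of the linear SVM, so that no kernel improves on the linear one. The proof rests on a pathwise version of Schoenberg's theorem for random kernels.

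**Keywords** Exchangeability · Gaussian kernel · HDLSS · Imbalanced data · Minimax lower bound

## 1 Introduction

Data having far more variables than observations are called high-dimension, low-sample-size (HDLSS) data. We study two-class classification for such data. For $i=1,2$, let $x_{i1},\dots,x_{in_i}$ be a random sample from a $d$-variate population $\Pi_i$, and let $x_0$ be a new observation. All observations are independent. Let $e(i)$ be the probability of misclassifying $x_0$ when $x_0\in\Pi_i$. A classifier is consistent if $e(1)+e(2)\to0$ as $d\to\infty$. The sample sizes are fixed, with $2\le n_1<n_2$. Our basic model is

$$\Pi_i: N_d(\mu_i,\tau_i\Sigma),\qquad \operatorname{tr}(\Sigma)=d,\qquad \operatorname{tr}(\Sigma^2)=o(d^2), \tag{1}$$

where $\tau_1,\tau_2>0$ are constants.

Suppose $\|\mu_1-\mu_2\|^2/d\to a$, and put
$$a_L=\tau_1/n_1-\tau_2/n_2 .$$
Hall et al. (2005) showed that the linear SVM is consistent when $a>|a_L|$ and loses one class entirely when $a<|a_L|$. See also Qiao and Zhang (2015). Chan and Hall (2009) and Nakayama et al. (2017) corrected this bias. Nakayama et al. (2020) extended the analysis to kernels whose Gram matrix concentrates, and gave a bias-corrected SVM (BC-SVM) that is consistent for every $a>0$. Nakayama (2026a, b) treated spiked covariances and outliers. For growing sample sizes, the effect of imbalance was studied by Liao and Couillet (2019) for least squares SVMs with smooth radial kernels, and by Lyu et al. (2025) for linear classifiers.

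These works start from a kernel and compute its bias. We reverse the question: *could a well-designed kernel make the correction unnecessary, and which kernel goes furthest?* We are not aware of earlier work on this question. Lower bounds for all kernels are known for concept classes that have no embedding of low dimension or large margin (Ben-David et al. 2002). There are also approximation barriers for rotation-invariant kernels (Donhauser et al. 2021). Neither obstruction is present in (1), where a linear rule learned from four observations is consistent.

A heuristic suggests the answer. If one averages a kernel over random means, its expectation becomes a power series with nonnegative coefficients in the correlation of its arguments (Schoenberg 1942). This restricts the bias of the averaged kernel. Such averaging is classical in embedding theory (Aharoni et al. 1985), and the same expansion underlies the hashing lower bounds of O'Donnell et al. (2014). However, the SVM is a nonlinear function of the Gram matrix, which for a general kernel need not be close to its expectation, or even have one. Our main work is to overcome this.

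In Sect. 2, we give the threshold and a lower bound that holds in every dimension. In Sect. 3, we examine the linear, Gaussian and polynomial kernels. Section 4 contains examples. The results on random kernels are stated in Sect. 5, and all proofs are in Sect. 6.

## 2 SVM with an arbitrary kernel

### 2.1 Setup

A kernel is any measurable, symmetric, positive semidefinite function $k$ on $\mathbb R^d\times\mathbb R^d$. It may depend on everything except the means and the observations. Write $k(x,x')=\langle\phi(x),\phi(x')\rangle$ and
$$H(x,x')=\|\phi(x)-\phi(x')\|^2/2 .$$

Let $t_i=(-1)^i$. The SVM $\hat y(x)=\langle w,\phi(x)\rangle+b$ minimizes
$$\|w\|^2/2+C\sum_{i,j}\max\{0,\,1-t_i\hat y(x_{ij})\},$$
and assigns $x_0$ to $\Pi_1$ when $\hat y(x_0)<0$. The parameter $C\in(0,\infty]$ may be chosen from the data in any measurable way, and so may the minimizer. The value $C=\infty$ gives the hard-margin SVM. If it is used on nonseparable data, we count an error. The optimality conditions give $w=\sum_{i,j}\alpha_{ij}t_i\phi(x_{ij})$, where

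$$
\begin{gathered}
0\le\alpha_{ij}\le C,\qquad \textstyle\sum_j\alpha_{1j}=\sum_j\alpha_{2j}\ (=\alpha_\star,\text{ say}),\\
t_i\hat y(x_{ij})\le1\ \text{ if }\alpha_{ij}>0,\qquad t_i\hat y(x_{ij})\ge1\ \text{ if }\alpha_{ij}<C .
\end{gathered}\tag{2}
$$

Nakayama et al. (2020) worked under the following assumption, in which we include $x_0$ among the observations.

**(A-i)** There are nonrandom $\kappa_1,\dots,\kappa_5$, possibly depending on $d$, with $\Delta=\kappa_1+\kappa_3-2\kappa_5>0$ and $\eta_i=\kappa_{2i}-\kappa_{2i-1}\ge0$ for $i=1,2$. Up to $o_P(\Delta)$, the kernel equals $\kappa_{2i-1}$ on two distinct observations from $\Pi_i$, equals $\kappa_{2i}$ on an observation from $\Pi_i$ paired with itself, and equals $\kappa_5$ on mixed pairs.

Let $\delta=\eta_1/n_1-\eta_2/n_2$. Their Theorem 1 states that

$$\text{the hard-margin SVM is consistent under (A-i) if }\ \limsup_{d\to\infty}|\delta|/\Delta<1. \tag{3}$$

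Put
$$p=(1+1/n_1)/2,\qquad q=(1-1/n_2)/2,$$
so that $p+q>1$. Under (A-i), $H$ is close to $\eta_i$ within $\Pi_i$ and to $\eta_3=(\Delta+\eta_1+\eta_2)/2$ on mixed pairs. We have

$$\delta-\Delta=2(p\eta_1+q\eta_2-\eta_3). \tag{4}$$

Theorems 1 and 2 below do not assume (A-i).

### 2.2 Threshold for consistency

Let $g_\lambda(s)=1-\exp(-\lambda s)$ and

$$a_*=\inf\{a>0:\ g_\lambda(\tau_1+\tau_2+a)>p\,g_\lambda(2\tau_1)+q\,g_\lambda(2\tau_2)\ \text{ for some }\lambda>0\}. \tag{5}$$

Letting $\lambda\to0$ shows that $a_*\le\max\{0,a_L\}$. Let
$$\Theta(a,M)=\{(\mu_1,\mu_2):\ \|\mu_1-\mu_2\|^2\ge ad,\ \ \|\mu_1\|^2\le Md,\ \ \|\mu_2\|^2\le Md\}.$$

**Theorem 1** *Assume (1).*

*(i) If $a>a_*$, there is $\lambda>0$ such that the hard-margin SVM with the Gaussian kernel $\exp(-\|x-x'\|^2/\gamma)$, $\gamma=d/\lambda$, satisfies*
$$\sup_{\Theta(a,M)}\{e(1)+e(2)\}\to0\quad\text{as }d\to\infty\text{, for every }M .$$

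*(ii) If $0<a<a_*$, there are $c>0$ and $M<\infty$, depending only on $a,\tau_1,\tau_2,n_1,n_2$, such that*
$$\liminf_{d\to\infty}\ \inf_{k,\,C}\ \sup_{\Theta(a,M)}e(1)\ge c,$$
*where the infimum is over all kernels and all rules for choosing $C$.*

Thus the Gaussian family has the smallest threshold among all kernels. The BC-SVM is consistent for every $a>0$, so on $0<a<a_*$ the correction achieves what no kernel can.

**Corollary 1** *If $\tau_1=\tau_2=\tau$, then $a_*=\tau(1/n_1-1/n_2)$, the threshold of the linear SVM. Moreover, let $0<a<a_*$ and draw $\mu_1,\mu_2$ independently from $N_d(0,a\Sigma/2)$. Then the expectation of $e(1)$ is bounded below by a positive constant that does not depend on $d$, $\Sigma$, $k$ or $C$.*

**Remark 1** A supremum or an average over the means is unavoidable, since a kernel built from the true means can encode the Bayes rule. For the same reason, we do not allow kernels learned freely from the data: they can encode the BC-SVM. The constant $c$ comes from a compactness argument and is not explicit. We do not treat the boundary $a=a_*$.

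### 2.3 Lower bound for random means

Let $\rho_1,\rho_2,\rho_3\in[0,1)$ satisfy $\rho_3^2\le\rho_1\rho_2$. Let $(\mu_1,\mu_2)$ be jointly Gaussian with mean zero, and consider

$$\operatorname{Var}(\mu_i)=\rho_i\Sigma,\qquad \operatorname{Cov}(\mu_1,\mu_2)=\rho_3\Sigma,\qquad \Pi_i: N_d(\mu_i,(1-\rho_i)\Sigma). \tag{6}$$

Every observation then has the marginal law $N_d(0,\Sigma)$. Let $\bar e(i)$ be the average of $e(i)$ over the means, and put
$$B_r=p(1-\rho_1^r)+q(1-\rho_2^r)-(1-\rho_3^r).$$
We consider the following condition:

**(C)** $B_r>0$ for every integer $r\ge1$.

**Theorem 2** *Assume (6) and (C). There is $c>0$, depending only on $\rho_1,\rho_2,\rho_3,n_1,n_2$, such that $\bar e(1)\ge c$ for every $d$, every covariance matrix $\Sigma$, every kernel and every rule for choosing $C$.*

**Corollary 2** *Assume (6) and (C). If a sequence of kernels satisfies (A-i) under the joint law of the means and the observations, then $\bar e(1)\to1$ for every rule for choosing $C$.*

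**Remark 2** Without (A-i), the error need not tend to one. For $\Sigma=I_d$ and $C=1$, the linear kernel on the first coordinate has an error that is less than one and does not depend on $d$.

## 3 Optimality by kernel functions

### 3.1 Linear kernel

If $a_L<0$, then $a_*=0<|a_L|$, so the linear kernel is not optimal. For $a_L>0$, we have the following criterion.

**Proposition 1** *Let $a_L>0$. Then $a_*=a_L$ if and only if*
$$p\tau_1^2+q\tau_2^2\le(p\tau_1+q\tau_2)^2. \tag{7}$$

Since $p+q>1$, (7) holds when $\tau_1/\tau_2$ lies in an interval around one. Hence mild heteroscedasticity does not allow any kernel to improve on the linear threshold.

### 3.2 Gaussian kernel

Nakayama et al. (2020) select $\gamma$ from the data. Below the threshold, no such selection rescues the uncorrected SVM.

**Proposition 2** *Assume (1) and $\|\mu_1-\mu_2\|^2/d\to a<a_*$. Then the Gaussian kernel SVM has $e(1)\to1$ for every data-dependent choice of $\gamma$ and $C$.*

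### 3.3 Polynomial kernel

In model (6), the polynomial kernels are the extremal ones, and (C) is sharp up to its boundary.

**Proposition 3** *Assume (6) with $\Sigma$ as in (1). If $B_r<0$ for some $r$, there are $\zeta\ge0$ and $r'\in\mathbb N$ such that the hard-margin SVM with kernel $(\zeta+x^{\mathrm T}x'/d)^{r'}$ has $\bar e(1)+\bar e(2)\to0$.*

## 4 Examples

Let $(n_1,n_2)=(10,20)$, so that $p=0.55$ and $q=0.475$. Table 1 gives exact thresholds for $\|\mu_1-\mu_2\|^2/d$.

**Table 1** Thresholds for consistency

| $(\tau_1,\tau_2)$ | Linear SVM | Best kernel ($a_*$) | BC-SVM |
|---|---|---|---|
| $(1,1)$ | 0.05 | 0.05 | 0 |
| $(1.1,0.9)$ | 0.065 | 0.065 | 0 |
| $(2,1)$ | 0.15 | 0 | 0 |
| $(1,4)$ | 0.1 | 0 | 0 |

The first two rows follow from (7). In the third row, $\lambda=\log2$ gives
$$g_\lambda(3)=0.875>0.871875=p\,g_\lambda(4)+q\,g_\lambda(2).$$
In the last row, $a_L<0$.

After the labels are exchanged, the first two rows have the sample sizes and traces of simulations (a) and (c) in Sect. 2.4 of Nakayama et al. (2020). The separation there is $0.04$, which is below $a_*$ in both cases. Those authors found that the correction helped for each of four kernels. By Theorem 1, no kernel is uniformly consistent at those traces and that separation.

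## 5 Appendix A: isotropic random kernels

We first give two configurations that force an error. Write $x_{10}=x_0$.

**(E-i)** Every convex combination $u$ of $\phi(x_{11}),\dots,\phi(x_{1n_1})$ satisfies
$$\|u-\phi(x_0)\|\ge3\max_j\|\phi(x_{2j})-\phi(x_0)\|.$$

**(E-ii)** There are $\eta_1,\eta_2,\eta_3\ge0$ such that $H$ differs by less than $(p\eta_1+q\eta_2-\eta_3)/4$ from $\eta_1$ on all pairs among $x_{10},\dots,x_{1n_1}$, from $\eta_2$ on all pairs among $x_{21},\dots,x_{2n_2}$, and from $\eta_3$ on all mixed pairs. Here pairs have distinct indices.

**Lemma 1** *Each of (E-i) and (E-ii) implies $\hat y(x_0)\ge0$, for every $C$ for which the SVM exists.*

As a condition on the values of $H$, (E-ii) is open and invariant under scaling. To find it with positive probability, we embed the sample in a much larger array.

Let $\mathbb F$ be a countable subfield of $\mathbb R$ that contains $\rho_1,\rho_2,\rho_3$ and the square roots of its positive elements. Let $\mathcal V$ be the space of finitely supported sequences over $\mathbb F$, with the usual inner product. Let $\mathcal S$ be its unit sphere, which is countable. We use two elementary facts.

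**(G-i)** A finite family in $\mathcal V$ can be extended to realize any positive semidefinite extension of its Gram matrix with entries in $\mathbb F$.

**(G-ii)** Let $\theta\in\mathbb F\cap[0,1)$. Any two points of $\mathcal S$ are joined by a chain in $\mathcal S$ whose consecutive inner products equal $\theta$ and whose length is bounded in terms of $\theta$. The same holds in $\mathcal S\cap w^\perp$ for $w\in\mathcal S$.

The first holds because Gram–Schmidt orthogonalization stays in $\mathcal V$. For the second, (G-i) joins $u$ and $u'$ in two steps whenever $\langle u,u'\rangle\ge2\theta^2-1$. Repeated bisection of the angle reduces the general case to this one.

An *edge* is a pair in $\mathcal S$ with inner product $\rho_3$. A *sample configuration* is a family $v_{10},\dots,v_{1n_1},v_{21},\dots,v_{2n_2}$ in $\mathcal S$ with inner product $\rho_i$ within group $i$ and $\rho_3$ between the groups.

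An *isotropic random kernel* is a random function $H$ on $\mathcal S\times\mathcal S$ with two properties:

- Almost surely, $H(v,w)=\|\phi(v)-\phi(w)\|^2/2$ for some map $\phi$ from $\mathcal S$ into a Hilbert space.
- For every finite family $(v_j)$, the law of the matrix $(H(v_j,v_l))$ depends only on the matrix $(\langle v_j,v_l\rangle)$.

A realization need not be isotropic or continuous. In the rest of this section, $H$ is an isotropic random kernel bounded by a constant $K$.

For $E\subset\mathcal S$, let $V(E)$ be the closed affine hull of $\phi(E)$. For $\rho\in\mathbb F\cap[0,1)$, a *$\rho$-class* is a sequence
$$v_j=m+(1-\rho)^{1/2}\omega_j,\qquad j\ge0,$$
where $m\in\mathcal V$, $\|m\|^2=\rho$, and the $\omega_j\in\mathcal S$ are orthogonal to each other and to $m$. We also require each vector of $\mathcal V$ to be orthogonal to all but finitely many $\omega_j$.

**Lemma 2** *For a class $(v_j)$, almost surely $\phi(v_j)=h_j+\iota_j$, where $h_j\in\bigcap_nV(\{v_l:l\ge n\})$ and $\iota_j$ is orthogonal to all differences of points of $V(\mathcal S\cap\omega_j^\perp)$.*

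Within one class, this is the decomposition of Dovbysh and Sudakov (1982); see also Panchenko (2010). A priori, $\|\iota_j\|$ depends on the class in which $v_j$ is placed. The key lemma shows that it depends only on $v_j$ and $\rho$, and that it has Schoenberg's form in each realization. For $v,\omega\in\mathcal S$ with $\langle v,\omega\rangle>0$, put
$$A_v(\omega)=\operatorname{dist}^2\big(\phi(v),\,V(\mathcal S\cap\omega^\perp)\big).$$

**Lemma 3** *Almost surely, for each $v\in\mathcal S$ there are summable nonnegative numbers $c_1(v),c_2(v),\dots$ and $c_\infty(v)\ge0$ such that, for all such $\omega$,*
$$A_v(\omega)=\psi_v(1-\langle v,\omega\rangle^2),\qquad\text{where}\quad \psi_v(\rho)=c_\infty(v)+\sum_{r\ge1}c_r(v)(1-\rho^r).$$
*In particular, $\|\iota_j\|^2=\psi_{v_j}(\rho)$ in a $\rho$-class.*

**Lemma 4** *For a class $(v_j)$, almost surely there is a subsequence along which $h_j\to h_0$ and $\psi_{v_j}(\rho_l)\to\psi_{v_0}(\rho_l)$ for $l=1,2,3$.*

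**Theorem 3** *Assume (C), and suppose that $H\ge1/K$ on all edges almost surely. Then (E-ii) has positive probability on every sample configuration.*

## 6 Appendix B: proofs

In Sects. 6.2–6.5, all distances and inner products of differences are measurable functions of $H$. We use only countably many points, subspaces and classes, so the null sets can be discarded at once.

### 6.1 Proof of Lemma 1

If $\alpha_\star=0$, then (2) gives both $b\ge1$ and $-b\ge1$. Hence $\alpha_\star>0$. Put $\beta_{ij}=\alpha_{ij}/\alpha_\star$, and choose $l$ with $\beta_{2l}\le1/n_2$. Since $\alpha_\star\le n_1C$ and $n_1<n_2$, we have $\alpha_{2l}<C$. By (2),

$$\hat y(x_{1j})+\hat y(x_{2l})\ge0\quad\text{whenever }\beta_{1j}>0. \tag{8}$$

Assume (E-i), and take $\phi(x_0)$ as the origin. Let $u_i=\sum_j\beta_{ij}\phi(x_{ij})$ and $R=\max_j\|\phi(x_{2j})\|$. Then $\hat y(x)=\hat y(x_0)+\alpha_\star\langle u_2-u_1,\phi(x)\rangle$. Averaging (8) with weights $\beta_{1j}$ gives
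$$2\hat y(x_0)/\alpha_\star\ge\langle u_1-u_2,\ u_1+\phi(x_{2l})\rangle\ge\|u_1\|^2-2R\|u_1\|-R^2\ge0 .$$

Now assume (E-ii), and put $\epsilon=(p\eta_1+q\eta_2-\eta_3)/4$. Up to an additive constant, $\hat y(x)/\alpha_\star$ equals
$$F(x)=\sum_j\beta_{1j}H(x,x_{1j})-\sum_j\beta_{2j}H(x,x_{2j}).$$
Choose $j$ with $\beta_{1j}\ge1/n_1$. The values $F(x_0)$, $F(x_{1j})$ and $F(x_{2l})$ are within $2\epsilon$ of
$$\eta_1-\eta_3,\qquad(1-\beta_{1j})\eta_1-\eta_3,\qquad\eta_3-(1-\beta_{2l})\eta_2,$$
respectively. By (8),
$$2\hat y(x_0)/\alpha_\star\ge2F(x_0)-F(x_{1j})-F(x_{2l})\ge2(p\eta_1+q\eta_2-\eta_3)-8\epsilon=0.\qquad\square$$

### 6.2 Proof of Lemma 2

Let $h_j$ be the projection of $\phi(v_j)$ on $V(\{v_l:l\ne j\})$, and let $\iota_j=\phi(v_j)-h_j$. Fix an infinite index set $J$ not containing $j$. The distance from $\phi(v_j)$ to $V(\{v_l:l\in J\})$ is at least $\|\iota_j\|$, and by isotropy it has the same law. The two are therefore equal almost surely. By uniqueness of the nearest point,

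$$h_j\in V(\{v_l:l\in J\}). \tag{9}$$

This gives the first claim. For $l\ne j$, it also shows that $h_l$ lies in $V(\{v_i:i\ne j\})$, as does $\phi(v_l)$. Hence $\iota_j\perp\iota_l$.

For the second claim, it suffices to treat $j=0$. Let $z\in\mathcal S\cap\omega_0^\perp$ and $Y_j=\langle\iota_j,\phi(z)-\phi(v_1)\rangle$. The $\iota_j$ are bounded and orthogonal, so $Y_j\to0$ by Bessel's inequality. For large $j$ we have $z\perp\omega_j$, and exchanging $v_0$ with $v_j$ preserves all inner products among $z,v_0,v_1,\dots$. Thus $Y_j$ has the law of $Y_0$, and so $Y_0=0$ almost surely. $\square$

### 6.3 Proof of Lemma 3

*Step 1: projections.* For a finite-dimensional subspace $L\subset\mathcal V$, let $V_L=V(\mathcal S\cap L^\perp)$. Let $P_L$ be the projection on $V_L$, which is a continuous affine map.

Suppose $v\in\mathcal S$ has a nonzero projection on $L$, with direction $\omega\in\mathcal S$. Form a class with $m=v-\langle v,\omega\rangle\omega$ and $\omega_0=\omega$, taking standard basis vectors of large index for $\omega_1,\omega_2,\dots$. Then $v_0=v$, and $v_j\in L^\perp\subset\omega^\perp$ for $j\ge1$. By Lemma 2, $h_0$ is the projection of $\phi(v)$ both on $V_L$ and on $V(\mathcal S\cap\omega^\perp)$. Hence

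$$\operatorname{dist}^2(\phi(v),V_L)=A_v(\omega). \tag{10}$$

Suppose also that $L'$ is a finite-dimensional subspace orthogonal to $L$ and to $v$. Then $v_j\perp L+L'$ for large $j$, so $P_L\phi(v)=h_0\in V_{L+L'}$. The inclusion $P_L\phi(v)\in V_{L+L'}$ is trivial if $v\perp L+L'$. Thus $P_L$ maps $V_{L'}$ into $V_{L+L'}$. Since $V_{L+L'}\subset V_L\cap V_{L'}$, we obtain

$$P_LP_{L'}=P_{L+L'}P_LP_{L'}=P_{L+L'}\qquad\text{for }L\perp L'. \tag{11}$$

*Step 2: monotonicity.* Fix $v$. Each $\omega$ with $\langle v,\omega\rangle>0$ is the direction of $v+u$ for a unique $u\in\mathcal V\cap v^\perp$, and $\langle v,\omega\rangle^2=1/(1+\|u\|^2)$. Write $A(u)=A_v(\omega)$.

Suppose $u,u'\in\mathcal V\cap v^\perp$ and $u-u'\perp u'$. Let $L=\operatorname{span}(v+u,v+u')$. The vector $u-u'$ is orthogonal to both $v$ and $v+u'$, so the projection of $v$ on $L$ has the direction of $v+u'$. Since $V_L\subset V_{\operatorname{span}(v+u)}$, (10) gives $A(u)\le A(u')$. In other words, projecting $u$ on a line in $v^\perp$ cannot decrease $A$.

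Now let $u,u'$ be arbitrary with $0<\|u'\|<\|u\|$. By bisection, divide the angle $\vartheta$ between them into $n=2^l$ equal parts, and project successively on the resulting lines. This sends $u$ to a positive multiple of $u'$ of length $\|u\|\cos^n(\vartheta/n)$, which exceeds $\|u'\|$ for large $n$. Two more projections, on a suitable line and back, multiply this vector by any prescribed factor in $\mathbb F\cap(0,1)$. We can therefore reach $u'$ exactly. The point $u'=0$ is reached in one step. Hence

$$A_v(\omega)\le A_v(\omega')\qquad\text{whenever }0<\langle v,\omega\rangle<\langle v,\omega'\rangle. \tag{12}$$

For real $s\in(0,1]$, put
$$G(s)=\sup\{A_v(\omega):0<\langle v,\omega\rangle<s^{1/2}\}.$$
This function is nonnegative, nondecreasing and left-continuous. By (12), $A_v(\omega_n)\to G(s)$ whenever $\langle v,\omega_n\rangle^2$ increases strictly to $s$.

*Step 3: higher differences.* Let $r\ge1$, and let $s,\epsilon\in\mathbb F$ be positive with $s+r\epsilon\le1$. By (G-i), there are orthonormal $f_0,\dots,f_r\in\mathcal S$ with $\langle v,f_0\rangle^2=s$ and $\langle v,f_l\rangle^2=\epsilon$ for $l\ge1$. For $I\subset\{1,\dots,r\}$, let $L_I$ be spanned by $f_0$ and the $f_l$ with $l\in I$. Let $\omega_I$ be the direction of the projection of $v$ on $L_I$, so that $\langle v,\omega_I\rangle^2=s+|I|\epsilon$.

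Place the origin in $V_{\operatorname{span}(f_0,\dots,f_r)}$. By (11), the maps $Q_l=P_{\operatorname{span}(f_l)}$ are then commuting linear orthogonal projections. Expanding the product and using (10), we get

$$0\le\Big\|Q_0\prod_{l=1}^r(1-Q_l)\phi(v)\Big\|^2=\sum_I(-1)^{|I|}\|P_{L_I}\phi(v)\|^2=-\sum_I(-1)^{|I|}A_v(\omega_I). \tag{13}$$

Approximating real $s,\epsilon>0$ strictly from below gives
$$\sum_{i=0}^r(-1)^i\binom riG(s+i\epsilon)\le0\qquad\text{whenever }s+r\epsilon\le1 .$$
Thus $\Gamma(\rho)=G(1)-G(1-\rho)$ is nonnegative on $[0,1)$ and has nonnegative forward differences of all orders. Being monotone and midpoint convex, it is continuous on $(0,1)$. It is continuous at $0$ because $G$ is left-continuous.

By Bernstein's theorem on absolutely monotone functions (Feller 1971, Sect. VII.2), such a function is a power series with nonnegative coefficients on $[0,1)$. Since $\Gamma(0)=0$, we may write $\Gamma(\rho)=\sum_{r\ge1}c_r\rho^r$. As $\Gamma\le G(1)$, we have $c_\infty=G(1)-\sum_rc_r\ge0$. So $\psi_v(\rho)=G(1-\rho)$ has the stated form.

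It remains to show that $A_v(\omega)=G(s)$ for $s=\langle v,\omega\rangle^2$. By (12), $A_v(\omega)\ge G(s)$. If $s<1$, then $A_v(\omega)\le G(s')$ for all $s'>s$, and continuity gives equality. If $s=1$, then $\omega=v$, and (13) with $r=2$ gives
$$A_v(v)\le2G(1-\epsilon)-G(1-2\epsilon)\to G(1)\quad\text{as }\epsilon\to0.\qquad\square$$

### 6.4 Proof of Lemma 4

By (9), the $h_j$ with $j$ even lie in $V(\{v_l:l\text{ odd}\})$. Apply Gram–Schmidt to the vectors $\phi(v_l)-\phi(v_1)$ with $l$ odd, and let $\xi_j\in\ell_2$ be the coordinates of $h_j-\phi(v_1)$. Then $\|\xi_j-\xi_0\|=\|h_j-h_0\|$.

For even $j$ and $j'$, consider the reflection that exchanges $\omega_j$ and $\omega_{j'}$. It preserves $\mathcal S$ and the law of $H$, exchanges $v_j$ and $v_{j'}$, and fixes the other $v_l$. Hence
$$\big(\xi_j,\ \psi_{v_j}(\rho_1),\ \psi_{v_j}(\rho_2),\ \psi_{v_j}(\rho_3)\big),\qquad j=0,2,4,\dots,$$
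is an exchangeable sequence in the Polish space $\ell_2\times\mathbb R^3$. By de Finetti's theorem, it is conditionally i.i.d. Its first term lies almost surely in the support of the conditional law, and is therefore a cluster point of the sequence. $\square$

### 6.5 Proof of Theorem 3

Suppose (E-ii) has probability zero on one sample configuration. By isotropy and countability, almost surely it fails on all of them.

Let $(v,w)$ be an edge. Since $\rho_3^2\le\rho_1\rho_2$, (G-i) allows us to construct two classes
$$v_{ij}=m_i+(1-\rho_i)^{1/2}\omega_{ij},\qquad i=1,2,\quad j\ge0,$$
with $v_{10}=v$, $v_{20}=w$ and $\langle m_1,m_2\rangle=\rho_3$, in which all the $\omega_{ij}$ are orthogonal to each other and to $m_1,m_2$. Write $\phi(v_{ij})=h_{ij}+\iota_{ij}$ as in Lemma 2.

The set $V(\mathcal S\cap\omega_{ij}^\perp)$ contains every $h_{i'j'}$, and every $\phi(v_{i'j'})$ with $(i',j')\ne(i,j)$. So $\iota_{ij}$ is orthogonal to the other $\iota$'s and to all differences of the $h$'s. By Lemma 3, for distinct indices,

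$$2H(v_{ij},v_{i'j'})=\|h_{ij}-h_{i'j'}\|^2+\psi_{v_{ij}}(\rho_i)+\psi_{v_{i'j'}}(\rho_{i'}). \tag{14}$$

Apply Lemma 4 to both classes. By (14), there are sample configurations on which $H$ is arbitrarily close to $\eta_1=\psi_v(\rho_1)$, $\eta_2=\psi_w(\rho_2)$ and $\eta_3=H(v,w)$ on the three kinds of pairs. As (E-ii) fails on all of them, almost surely

$$H(v,w)\ge p\,\psi_v(\rho_1)+q\,\psi_w(\rho_2)\qquad\text{for every edge }(v,w). \tag{15}$$

Now take a $\rho_3$-class $(v_j)$, so that each $(v_0,v_j)$ with $j\ge1$ is an edge. As in (14),
$$2H(v_0,v_j)=\|h_0-h_j\|^2+\psi_{v_0}(\rho_3)+\psi_{v_j}(\rho_3).$$
Along the subsequence of Lemma 4, $H(v_0,v_j)\to\psi_{v_0}(\rho_3)$. Thus $\psi_{v_0}(\rho_3)\ge1/K$, and the coefficients of $\psi_{v_0}$ are not all zero. Passing to the limit in (15) gives
$$0\ge p\,\psi_{v_0}(\rho_1)+q\,\psi_{v_0}(\rho_2)-\psi_{v_0}(\rho_3)=(p+q-1)c_\infty(v_0)+\sum_{r\ge1}B_r\,c_r(v_0).$$
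The right side is positive by (C), which is a contradiction. $\square$

### 6.6 Proofs of Theorem 2 and Corollary 2

Suppose Theorem 2 is false. Then $\bar e(1)\to0$ along a sequence of dimensions, covariance matrices, kernels and rules for $C$, indexed by $\nu$. Let $z_1,z_2,\dots$ be i.i.d. $N_d(0,\Sigma)$, and put
$$X(v)=\sum_lv^{(l)}z_l,\qquad H_\nu(v,w)=H(X(v),X(w))\qquad(v,w\in\mathcal S),$$
where $v^{(l)}$ is the $l$th entry of $v$. Then $H_\nu$ is an isotropic random kernel. On a sample configuration, $X$ has the law of $x_0\in\Pi_1$ and the training data under (6). We show that $H_\nu$ can be normalized to have a bounded limit.

*Step 1: one triangle.* We claim that

$$\pi_\nu=P\{H(x_0,x_{11})\ge18n_1H(x_0,x_{21})\}\to0. \tag{16}$$

Call two vectors $y,y'$ obtuse if $\langle y,y'\rangle<-\|y\|\|y'\|/(2n_1)$. No $2n_1+1$ vectors are pairwise obtuse, since the sum of their normalizations would have negative squared norm. By Ramsey's theorem, there is $n$, depending only on $n_1$, such that any $n$ vectors contain $n_1$ with no obtuse pair.

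Extend the first sample to $x_{11},\dots,x_{1n}$. Given $(\mu_1,\mu_2,x_0)$, the two samples are independent and each is i.i.d. Apply Jensen's inequality to each sample, and then to the conditioning. It follows that, with probability at least $\pi_\nu^{nn_2}$,
$$H(x_0,x_{1j})\ge18n_1H(x_0,x_{2l})\qquad\text{for all }1\le j\le n,\ 1\le l\le n_2 .$$
On this event, put $y_j=\phi(x_{1j})-\phi(x_0)$ and $R=\max_l\|\phi(x_{2l})-\phi(x_0)\|$. Choose $n_1$ of the $y_j$ with no obtuse pair. For convex weights $\beta_j$ on them,
$$\Big\|\sum\beta_jy_j\Big\|^2\ge\sum\beta_j^2\|y_j\|^2-\frac{(\sum\beta_j\|y_j\|)^2}{2n_1}\ge\frac{(\sum\beta_j\|y_j\|)^2}{2n_1}\ge9R^2 .$$
So (E-i) holds for this subsample. Lemma 1 gives $\pi_\nu^{nn_2}\le\binom n{n_1}\bar e(1)$, which proves (16).

*Step 2: a common scale.* Let $(v,w)$ and $(v',w)$ be edges with $\langle v,v'\rangle=\rho_1$. By (16) and the triangle inequality for $H_\nu^{1/2}$, with probability tending to one,
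$$H_\nu(v,w)>0\quad\text{and}\quad H_\nu(v',w)\le\{1+(18n_1)^{1/2}\}^2H_\nu(v,w).$$

The edges at $w$ are parametrized by $v=\rho_3w+(1-\rho_3^2)^{1/2}u$ with $u\in\mathcal S\cap w^\perp$. The relation $\langle v,v'\rangle=\rho_1$ becomes
$$\langle u,u'\rangle=(\rho_1-\rho_3^2)/(1-\rho_3^2)\in[0,1).$$
By (G-ii), the values of $H_\nu$ on any two given edges with a common vertex are within a fixed factor, with probability tending to one. By (G-ii) with $\theta=\rho_3$, any two points are joined by a chain of boundedly many edges. Hence there is a constant $K$ such that

$$P\{H_\nu(v,v')>KH_\nu(w,w')\}\to0\quad\text{for every pair }(v,v')\text{ and every edge }(w,w'). \tag{17}$$

Let $b_\nu$ be a median of $H_\nu$ on an edge. It is positive for large $\nu$. If the two pairs in (17) are orthogonal to each other, the two variables are independent. The probability in (17) is then at least $P\{H_\nu(v,v')>Kb_\nu\}/2$. If $(v,v')$ is also an edge, it is at least $P\{H_\nu(w,w')<b_\nu/K\}/2$ as well. Therefore, with probability tending to one, $H_\nu/b_\nu\le K$ on any given pair and $H_\nu/b_\nu\ge1/K$ on any given edge.

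*Step 3: the limit.* Since $\mathcal S$ is countable, a subsequence of $H_\nu/b_\nu$ converges in law in $\mathbb R^{\mathcal S\times\mathcal S}$, to $H_\infty$ say. A symmetric function $H$ with zero diagonal is half a squared Hilbert distance exactly when all the finite matrices
$$\big(H(v_j,v_0)+H(v_l,v_0)-H(v_j,v_l)\big)_{j,l}$$
are positive semidefinite. This condition is closed, and isotropy also passes to the limit. So $H_\infty$ satisfies the hypotheses of Theorem 3.

Since (E-ii) is open and scale invariant, Lemma 1 and the portmanteau theorem give, along the subsequence,
$$\liminf\bar e(1)\ge P\{H_\infty\text{ satisfies (E-ii)}\}>0 .$$
This contradiction proves Theorem 2.

For Corollary 2, construct the same array and normalize it by $\eta_3=(\Delta+\eta_1+\eta_2)/2$. By (A-i), the normalized kernel tends to one in probability on edges. By (G-ii), it is bounded by a fixed constant on any given pair, with probability tending to one. Every subsequence thus has a further subsequence along which $\eta_1/\eta_3$, $\eta_2/\eta_3$ and the law of the array converge. The limit is nonrandom on a sample configuration, so the positive probability in Theorem 3 equals one. Hence $\bar e(1)\to1$. $\square$

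### 6.7 Proof of Theorem 1

Put $s_1=2\tau_1$ and $s_2=2\tau_2$.

(i) Take any sequence of means in $\Theta(a,M)$. Under (1), the Gaussian kernel with $\gamma=d/\lambda$ satisfies (A-i) (Nakayama et al. 2020, Lemma 4), with
$$\delta=\delta_\lambda=\frac{g_\lambda(s_1)}{n_1}-\frac{g_\lambda(s_2)}{n_2},\qquad \Delta\ge\Delta_\lambda=2g_\lambda(\tau_1+\tau_2+a)-g_\lambda(s_1)-g_\lambda(s_2).$$
Here $\Delta_\lambda>0$, because $g_\lambda$ is concave and strictly increasing.

By (4) and (5), $\delta_\lambda<\Delta_\lambda$ for some $\lambda$. If $\delta_\lambda\ge0$, keep this $\lambda$. Otherwise, since $\delta_\lambda\to1/n_1-1/n_2>0$ as $\lambda\to\infty$, choose instead a $\lambda$ with $\delta_\lambda=0$. In both cases $|\delta_\lambda|<\Delta_\lambda$, and (3) applies. The sequence of means was arbitrary, so the convergence is uniform.

(ii) Choose $a<a'<a''<a_*$, and put $s_3=\tau_1+\tau_2+a'$. For large $M$, let
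$$\rho_l=1-s_l/(2M),\qquad\sigma_l=-2M\log\rho_l\qquad(l=1,2,3).$$
Then $\sigma_l\ge s_l$. As $M\to\infty$, we have $\sigma_l\to s_l$ and $\rho_1\rho_2-\rho_3^2=a'/M+O(M^{-2})$. Fix $M$ so large that $\rho_l\in(0,1)$, $\rho_3^2\le\rho_1\rho_2$ and $\sigma_3<\tau_1+\tau_2+a''$. For $r\ge1$ and $\lambda=r/(2M)$, (5) gives
$$1-\rho_3^r=g_\lambda(\sigma_3)<g_\lambda(\tau_1+\tau_2+a'')\le p\,g_\lambda(s_1)+q\,g_\lambda(s_2)\le p(1-\rho_1^r)+q(1-\rho_2^r).$$
Thus (C) holds.

Apply Theorem 2 with $M\Sigma$ in place of $\Sigma$. The populations are then those of (1). By Chebyshev's inequality, $\|\mu_i\|^2/d\to M\rho_i<M$ and $\|\mu_1-\mu_2\|^2/d\to a'$ in probability. The means therefore lie in $\Theta(a,M)$ with probability tending to one, and
$$c\le\bar e(1)\le\sup_{\Theta(a,M)}e(1)+o(1)$$
uniformly in $k$ and $C$. $\square$

### 6.8 Proofs of Proposition 1 and Corollary 1

Let $\bar s=ps_1+qs_2=\tau_1+\tau_2+a_L$ and
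$$U(\lambda)=p\,g_\lambda(s_1)+q\,g_\lambda(s_2)-g_\lambda(\bar s).$$
By (5), $a_*=a_L$ if and only if $U\ge0$ on $(0,\infty)$. We have
$$U(0)=U'(0)=0,\qquad U''(0)=\bar s^2-ps_1^2-qs_2^2,\qquad U(\infty)=p+q-1>0,$$
and (7) says that $U''(0)\ge0$. So (7) is necessary.

Conversely, $U$ is a nonzero combination of at most four real exponentials. By Rolle's theorem, it has at most three real zeros, counted with multiplicity. If $U''(0)>0$, a negative value on $(0,\infty)$ would produce two zeros besides the double zero at $0$. If $U''(0)=0$, the zero at $0$ is triple, and there is no other. In both cases $U\ge0$ on $(0,\infty)$. This proves Proposition 1.

If $\tau_1=\tau_2=\tau$, then (7) holds, which gives the first claim of Corollary 1. Its random-means model is (6) with the matrix $(\tau+a/2)\Sigma$, $\rho_1=\rho_2=a/(2\tau+a)$ and $\rho_3=0$. There
$$B_r\ge B_1=(a_L-a)/(2\tau+a)>0,$$
so Theorem 2 applies. $\square$

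### 6.9 Proof of Proposition 2

Let $s_3=\tau_1+\tau_2+a$. By (5), the continuous function
$$\lambda\mapsto\{p\,g_\lambda(s_1)+q\,g_\lambda(s_2)-g_\lambda(s_3)\}/g_\lambda(1)$$
is positive on $(0,\infty)$. Its limits at $0$ and $\infty$ are $a_L-a>0$ and $p+q-1>0$. It is therefore bounded below by a positive constant.

For $\gamma=d/\lambda$, we have $H(x,x')=g_\lambda(\|x-x'\|^2/d)$. Under (1), $\|x-x'\|^2/d$ tends in probability to $s_1$, $s_2$ and $s_3$ on the three kinds of pairs. By concavity,
$$|g_\lambda(s')-g_\lambda(s)|\le|s'/s-1|\max\{1,s\}\,g_\lambda(1).$$
Hence, with probability tending to one, (E-ii) holds with $\eta_l=g_\lambda(s_l)$ for all $\lambda$ simultaneously. Lemma 1 completes the proof. $\square$

### 6.10 Proof of Proposition 3

Since $B_r<0$, the three $\rho_l$ are not all equal. Together with $\rho_3^2\le\rho_1\rho_2$, this gives $\rho_1+\rho_2>2\rho_3$.

On a set of means of probability tending to one, $\|\mu_i\|^2/d=\rho_i+o(1)$ and $\mu_1^{\mathrm T}\mu_2/d=\rho_3+o(1)$. Along any such sequence of means, Chebyshev's inequality shows that the kernel $(\zeta+x^{\mathrm T}x'/d)^{r'}$ satisfies (A-i) with
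$$\eta_l=(\zeta+1)^{r'}-(\zeta+\rho_l)^{r'},\qquad l=1,2,3.$$
Here $\Delta>0$, because the power is convex and strictly increasing. By (3), it suffices to arrange $|\delta|<\Delta$.

For $(\zeta,r')=(0,r)$, (4) gives $\delta<\Delta$, so we are done if $\delta\ge0$. Otherwise $(1-\rho_1^r)/(1-\rho_2^r)<n_1/n_2$. This forces $\rho_1>\rho_2$, and hence
$$\frac{1-\rho_1}{1-\rho_2}\le\frac{1-\rho_1^r}{1-\rho_2^r}<\frac{n_1}{n_2}.$$
Take $r'$ so large that $\delta>0$ at $\zeta=0$. As $\zeta\to\infty$, $\eta_1/\eta_2\to(1-\rho_1)/(1-\rho_2)$, so $\delta$ becomes negative. Some $\zeta$ therefore gives $\delta=0$. $\square$
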